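# A short proof of the consistency of Pareto depth

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

This note gives a short proof that the Pareto depth of order $m$ is consistent under i.i.d. sampling from any distribution on $\mathbb R^d$. As in the original definition, each sample of size $m$ is peeled about its own componentwise median. One expansion bounds the mean squared error by $m(2m-1)/n$, without a bias estimate, a variance formula or an auxiliary U-statistic. A separate argument shows that, for fixed $m$, convergence is also almost sure and uniform on $\mathbb R^d$.

## 1. Introduction

Depth functions order the points of a space according to how typical they are of a distribution (see, e.g. [1,2]). In applications, the distribution is known only through a sample. A basic requirement on a depth is therefore that its sample values approach their population counterparts.

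Helander, Van Bever, Rantala and Ilmonen [3] proposed to summarize each curve of a functional dataset by a vector of statistics of interest, and to rank these vectors by peeling Pareto optimal layers. Their main asymptotic result [3, Theorem 5.1] states that the resulting depth of order $m$ is weakly consistent at every point, for every distribution. That theorem is the subject of this note.

The sample depth of order $m$ is a V-statistic [4], and the usual consistency proofs for such statistics are of two kinds. The first passes to a U-statistic and applies Hoeffding's variance formula [5]. The passage requires either a bound on the difference between the two statistics [6, Chapter 5] or the construction of a new kernel [7]. The second controls the fluctuation of the statistic about its own mean, by summing covariances or by a general inequality [8,9], and then compares that mean with the target. The proof in [3] is of the second kind. It takes the mean to be equal to the target, which is false in general (Example 5.1), so a bias estimate must be added to complete it.

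The proof below replaces these two-step arguments by a single estimate. The kernel is centred at the target before anything is computed. In the expected squared error, every term without a repeated index then vanishes, and it suffices to count the others.

Both ingredients are classical. Expanding a square about the limiting value is a standard device in propagation of chaos [10, Proposition 2.2]. The count of repeated indices is the birthday bound, which underlies the finite de Finetti theorem [11] and Grünbaum's lemma [12, Lemma 2.8]. That lemma, applied to the tensor square of the centred kernel, is the closest earlier argument known to me. What is claimed here is a simpler proof of the theorem of [3], not a new inequality for V-statistics. The proof uses none of the results just cited.

Section 2 fixes the notation and Section 3 recalls the depth. Section 4 states the consistency theorem and a uniform supplement. Section 5 gives two examples and Section 6 some closing remarks. The Appendix contains the proofs.

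## 2. General framework

Throughout, $d,m,n$ are positive integers and $P$ is an arbitrary Borel probability measure on $\mathbb R^d$. The observations $T_1,T_2,\dots$ are i.i.d. with distribution $P$, and $P_n=n^{-1}\sum_{i=1}^n\delta_{T_i}$. The $m$-fold product of a distribution $Q$ is denoted by $Q^m$. Thus, for a bounded Borel function $h$ on $(\mathbb R^d)^m$, called a *kernel*,

$$
\int h\,dP_n^m=\frac1{n^m}\sum_{i_1,\dots,i_m=1}^n h(T_{i_1},\dots,T_{i_m}).\tag{1}
$$

When a univariate distribution has an interval of medians, its median is taken to be the midpoint of that interval.

## 3. Pareto depth

The following notions are those of [3, Section 3]. Let $t=(t_1,\dots,t_m)\in(\mathbb R^d)^m$, and let $c=c(t)$ be the componentwise median of its empirical distribution.

**Definition 3.1:** A point $a\in\mathbb R^d$ *dominates* $b\in\mathbb R^d$ if $|a_k-c_k|\le|b_k-c_k|$ for $k=1,\dots,d$, and at least one of these inequalities is strict. A point is *Pareto optimal* in a set if no element of the set dominates it.

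Put $\mathcal T_0=\{t_1,\dots,t_m\}$, and obtain $\mathcal T_\ell$ from $\mathcal T_{\ell-1}$ by deleting its Pareto optimal elements. Domination is a strict partial order, so a nonempty set loses at least one element. The first index $K$ with $\mathcal T_K=\emptyset$, written $L_{\mathcal T}+1$ in [3], therefore satisfies $1\le K\le m$.

**Definition 3.2:** The *Pareto rank* $\operatorname{Rank}_t(s)$ of $s\in\mathbb R^d$ is the least $r\in\{0,\dots,K\}$ for which $s$ is Pareto optimal in $\mathcal T_r$. The *Pareto depth of order $m$* of $s$ in a distribution $Q$ is

$$
PD_m(s,Q)=\int h_s\,dQ^m,\qquad\text{where}\quad h_s(t)=1-\frac{\operatorname{Rank}_t(s)}{K}.
$$

Clearly $0\le h_s\le1$. Moreover, $h_s(t)$ is determined by the signs of the finitely many quantities

$$
|a_k-c_k|-|b_k-c_k|,\tag{2}
$$

where $k=1,\dots,d$ and $a,b$ run over the pairs of entries of $(s,t_1,\dots,t_m)$. These quantities are continuous in $t$, so $h_s$ is Borel.

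## 4. Properties

The first result is [3, Theorem 5.1], together with a rate.

**Theorem 4.1:** *For every distribution $P$ on $\mathbb R^d$, every $s\in\mathbb R^d$ and all $m,n\ge1$,*

$$
E\Big[\big(PD_m(s,P_n)-PD_m(s,P)\big)^2\Big]\le\frac{m(2m-1)}{n}.\tag{3}
$$

*In particular, for fixed $m$, $PD_m(s,P_n)\to PD_m(s,P)$ in probability as $n\to\infty$.*

The bound does not involve $d$, $s$ or $P$. It also shows that the error tends to zero when the order grows as $m=o(\sqrt n)$.

The proof uses only that $h_s$ is a fixed measurable function with values in $[0,1]$. Hence (3) still holds if repeated points are discarded before $c(t)$ is computed, or if $c(t)$ is replaced by one fixed centre. It holds for the $\lambda$-Pareto depth of [3, Section 4], whose kernel is a minimum of finitely many Pareto kernels. It holds as well for the functional Pareto depth with a fixed measurable vector $S$ of statistics of interest: for i.i.d. curves $X_i$ and a curve $x$, take $T_i=S(X_i)$ and $s=S(x)$.

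The next result uses the particular form of the kernel in Definition 3.2 to obtain a stronger mode of convergence. It plays no part in the proof of Theorem 4.1. A *box* is a product of $d$ intervals of any type, single points included. Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$, where $B$ ranges over all boxes.

**Theorem 4.2:** *For all distributions $P,Q$ on $\mathbb R^d$ and every $m\ge1$,*

$$
\sup_{s\in\mathbb R^d}\big|PD_m(s,Q)-PD_m(s,P)\big|\le m\,(15m^2)^d\,\|Q-P\|.\tag{4}
$$

*Consequently, for fixed $m$, $\sup_s|PD_m(s,P_n)-PD_m(s,P)|\to0$ almost surely as $n\to\infty$.*

## 5. Examples

The first example shows why a variance bound alone does not prove Theorem 4.1.

**Example 5.1 (Bias):** Let $d=1$ and $m=2$. The points $t_1,t_2$ are equidistant from their median, so $K=1$, and $h_s(t_1,t_2)$ is the indicator that $s$ lies in the closed interval between them. For $P$ uniform on $[0,1]$ and $s=1/2$, this gives $PD_2(s,P)=1/2$. The $n$ diagonal terms in (1) vanish almost surely, so

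$$
E\big[PD_2(s,P_n)\big]=\frac12\Big(1-\frac1n\Big)\ne PD_2(s,P).
$$

The second example concerns the centre. Definition 3.2 computes it from the $m$ points being peeled, as do [3, Definition 3.5] and the proof of [3, Theorem 5.1]. The proof of [3, Theorem 5.2] instead measures distances from the median of the underlying distribution. Let $PD^*_m(s,Q)$ be the depth obtained by replacing $c(t)$ with the componentwise median of $Q$. This variant is not consistent for every $P$, so the theorem cannot be read in that way.

**Example 5.2 (Centring at the median of the distribution):** Let $d=m=1$, let $P$ be uniform on $\{-1,1\}$ and let $s=1$. The median of $P$ is $0$, so neither atom dominates $s$ and $PD_1^*(s,P)=1$. For odd $n$, the value $-1$ has a majority in the sample with probability $1/2$. It is then the median of $P_n$ and dominates $s$, so that $PD_1^*(s,P_n)=P_n(\{1\})<1/2$.

## 6. Final comments

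Pointwise consistency of Pareto depth follows from the boundedness of its kernel and the fact that few $2m$-tuples of indices contain a repetition. Repetitions within one group of $m$ indices cause the bias, and repetitions between the two groups cause the variance. Counting them together removes the need to compute either quantity.

The componentwise nature of Pareto domination matters only for the uniform statement, where no attempt was made to optimize the constant. The limit $m\to\infty$ for a fixed dataset and the axiomatic properties studied in [3] are separate questions and are not treated here.

## Appendix. Proofs

**Proof of Theorem 4.1:** Put $\theta=PD_m(s,P)$ and $g=h_s-\theta$, so that $|g|\le1$ and $\int g\,dP^m=0$. By (1),

$$
E\Big[\big(PD_m(s,P_n)-\theta\big)^2\Big]
=\frac1{n^{2m}}\sum_{i_1,\dots,i_{2m}=1}^n E\big[g(T_{i_1},\dots,T_{i_m})\,g(T_{i_{m+1}},\dots,T_{i_{2m}})\big].
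$$

If the $2m$ indices are distinct, the two factors are independent with mean zero, and the summand vanishes. Every other summand is at most $1$. There are at most $\binom{2m}{2}n^{2m-1}$ of these, because two given positions carry the same index in exactly $n^{2m-1}$ tuples. This proves (3), and Markov's inequality gives convergence in probability. ∎

**Proof of Theorem 4.2:** We change one factor of the product measure at a time, as Dümbgen [13] did for simplicial depth. Fix $s$ and all entries of $t$ except $t_j=x$. We first show that $x\mapsto h_s(t)$ is constant on each of at most $(15m^2)^d$ boxes partitioning $\mathbb R^d$.

Fix a coordinate $k$. Let $y_1\le\dots\le y_{m-1}$ be the $k$th coordinates of the fixed entries of $t$, and put $y_0=-\infty$ and $y_m=+\infty$. With $[u]_v^w=\min\{\max\{u,v\},w\}$, the median is

$$
c_k=[x_k]_{y_{r-1}}^{y_r}\quad\text{if } m=2r-1,
\qquad
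c_k=\tfrac12\Big(y_r+[x_k]_{y_{r-1}}^{y_{r+1}}\Big)\quad\text{if } m=2r.
$$

Hence $\mathbb R$ splits into at most three intervals on each of which $c_k$ is affine in $x_k$.

The sign of (2) is that of $(a_k-b_k)(a_k+b_k-2c_k)$. The $\binom{m+1}{2}$ pairs $a,b$ give $m(m+1)$ such factors. On each of the three intervals, every factor is affine in $x_k$, so it has either constant sign or exactly one zero. Cutting the interval at these zeros, each kept as a separate piece, leaves at most $2m(m+1)+1\le5m^2$ subintervals on which all the signs are constant. The $k$th axis is thus partitioned into at most $15m^2$ intervals. Their products over $k$ are the required boxes.

Since $0\le h_s\le1$, it follows that

$$
\Big|\int h_s(t)\,Q(dt_j)-\int h_s(t)\,P(dt_j)\Big|\le(15m^2)^d\,\|Q-P\|.
$$

Integrate $t_1,\dots,t_{j-1}$ against $Q$ and $t_{j+1},\dots,t_m$ against $P$. By Fubini's theorem, the integrals of $h_s$ against $Q^j\otimes P^{m-j}$ and $Q^{j-1}\otimes P^{m-j+1}$ differ by at most the same bound. Summing over $j=1,\dots,m$ proves (4).

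Finally, let $F_n$ and $F$ be the distribution functions of $P_n$ and $P$. The multivariate Glivenko–Cantelli theorem states that $\sup_{y\in\mathbb R^d}|F_n(y)-F(y)|\to0$ almost surely, for every $P$ (see, e.g. [14, Sections 2.4 and 2.6]). By inclusion–exclusion, the probability of a box is a signed sum of at most $2^d$ limits of values of the distribution function. Therefore $\|P_n-P\|\le2^d\sup_y|F_n(y)-F(y)|$, and (4) with $Q=P_n$ gives the last assertion. ∎
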